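\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\IDB}{\mathit{IDB}}
\newcommand{\EDB}{\mathit{EDB}}
\newcommand{\HB}{\mathit{HB}}
\newcommand{\HBE}{\mathit{HBE}}
\newcommand{\HIN}{\mathit{HIN}}
\newcommand{\IN}{\mathit{IN}}
\newcommand{\head}{\mathit{head}}
\newcommand{\Conv}{\mathit{Conv}}

\title{Stabilization of Cooperative Information Agents with Acyclic
Dependencies: A Proof by Tracing Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An information agent has three ways of learning the truth value of an atom:
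sensing it, deriving it with a logic program, and being told by another agent.
Dung, Hanh and Thang showed that IO-acyclic and bounded systems of such agents
are weakly stabilizing. That is, once the environment stops changing, the
agents come to agree, atom by atom, with a superagent who has all their rules
and sensors. We give a shorter proof. An error that recurs forever on one atom
must recur forever on an atom used in its definition, and this produces an
infinite chain of dependencies. The same argument shows that IO-acyclic and
IO-finite systems are stabilizing. It bounds the number of communication rounds
they need, and closes a gap in the original proof of that result. Like the
original proofs, ours assume that agents sense truthfully and have access to
those atoms of the system that their rules use.
\end{abstract}

\section{Introduction}

An agent that sees only a part of its environment must rely on other agents
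for the rest. What they tell it may be out of date, and the conclusions it
draws are passed on in turn. An error can therefore outlive the change that
caused it, as happens among Internet routers after a link fails. One would
like to know when every error eventually disappears.

\citet{DHT} studied this question for agents that are logic programs and that
keep pushing their conclusions to each other. Their notion of stabilization
descends from that of \citet{Dijkstra}, with correctness measured against the
stable model of the union of all the programs. Their main theorem says that
IO-acyclic and bounded systems are weakly stabilizing. Its proof assigns a
finite height to each atom and proceeds by induction on the height, with three
cases in the base and two in the step. Waiting times are chosen and combined
over body atoms, over senders and over agents.

This paper proves the same theorem from one observation, which has no
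finiteness hypothesis on the programs:
\begin{quote}
If the environment is at rest and the agents are right from now on about the
atoms used in the definition of $a$, then after one round of communication
they are right about $a$ for good.
\end{quote}
A finite definition uses finitely many atoms. So if errors on $a$ never cease,
errors on one of these atoms never cease. Repeating this step contradicts
acyclicity, and the theorem follows. No heights and no base case are needed,
and messages are examined only once. Since the same round serves all atoms and
all agents, the observation also yields the second positive result of
\citet{DHT}, that IO-acyclic and IO-finite systems are stabilizing.

We use the original model. One condition that is left implicit there, namely
that an agent has access to the atoms of the system that its rules use, is
written out in Definition~\ref{def:system}. The original proof relies on it,
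and the theorem is false without it.

Section~\ref{sec:prelim} recalls what we need about logic programs.
Section~\ref{sec:model} sets up the model and states the theorems, and
Section~\ref{sec:related} discusses earlier work. The two positive theorems
are proved in the appendices. No result of \citet{DHT} is assumed.

\section{Preliminaries: Acyclic Programs and Stable Models}\label{sec:prelim}

A \emph{program} $P$ is a possibly infinite set of ground clauses
$a\leftarrow L_1,\dots,L_m$, where $m\ge 0$, the head $a$ is an atom, and each
$L_t$ is an atom or a negated atom. We write $\head(P)$ for the set of heads,
and identify a set of atoms with the corresponding set of facts
$a\leftarrow$. The clauses with head $a$ form the \emph{definition} of $a$. If
all definitions are finite, $P$ is \emph{bounded}.

The atoms in the bodies of the definition of $a$, negated or not, are the
\emph{children} of $a$. The \emph{dependency graph} has an edge from each atom
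to each of its children. If it has no infinite path, $P$ is \emph{acyclic}.
Paths may repeat atoms, so this excludes cycles.

For a set $M$ of atoms, the reduct $P^M$ is formed by discarding the clauses
that contain some $\neg b$ with $b\in M$ and erasing the negative literals from
the others. If $M$ is the least model of $P^M$, it is a \emph{stable model} of
$P$ \citep{GL}. The next fact is classical \citep[see][]{GL,AB,Fages}, and is
needed even to define what an agent believes. We include a proof for
completeness.

\begin{lemma}\label{lem:model}
An acyclic program $P$ has a unique stable model $M$, and for every atom $a$,
\begin{equation}\label{eq:support}
a\in M \iff \text{some clause of $P$ with head $a$ has a body true in $M$.}
\end{equation}
\end{lemma}

\begin{proof}
The right side involves only the children of $a$. By well-founded recursion,
\eqref{eq:support} thus has exactly one solution for each acyclic program. For
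any $M$, the program $P^M$ is acyclic and its least model is that solution.
Hence $M$ is stable iff it solves \eqref{eq:support} for $P^M$. By the
construction of $P^M$, this holds iff $M$ solves \eqref{eq:support} for $P$.
\end{proof}

\section{Examples and Problem Formalization}\label{sec:model}

Our running example is Example 3.9 of \citet{DHT} with the clauses for one
atom removed.

\begin{example}\label{ex:count}
Two agents count together. With $x$ ranging over the natural numbers, their
programs are
\[
\IDB_1=\{s(x)\leftarrow r(x)\},\qquad
\IDB_2=\{r(0)\leftarrow,\quad r(x+1)\leftarrow s(x)\}.
\]
They sense nothing and have initially been told nothing. Agent $A_1$ keeps
reporting the atoms $s(x)$ to $A_2$, and $A_2$ keeps reporting the atoms
$r(x)$ to $A_1$. Each of these atoms is eventually believed by both agents,
but the count is never finished.
\end{example}

\subsection{Problem Formalization}

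\begin{definition}
An \emph{agent} $A_i$ consists of an acyclic program $\IDB_i$, a set $\HBE_i$
of \emph{environment atoms} that it senses, a set $\HIN_i$ of \emph{input
atoms}, and an initial state. The sets $\head(\IDB_i)$, $\HBE_i$ and $\HIN_i$
are pairwise disjoint, and $\HB_i$ is their union. We say that $A_i$
\emph{owns} the atoms of $\head(\IDB_i)\cup\HBE_i$.

A \emph{state} of $A_i$ is a pair $(\EDB_i,\IN_i)$, where $\EDB_i$ is the set
of atoms of $\HBE_i$ that are currently true in the environment, and
$\IN_i\subseteq\HIN_i$. The \emph{model} of $A_i$ in this state is the stable
model of $\IDB_i\cup\EDB_i\cup\IN_i$.
\end{definition}

\begin{definition}\label{def:system}
A \emph{multiagent system} is a tuple $\A=(A_1,\dots,A_n)$ of agents in a
common environment such that, with $\HB_\A=\HB_1\cup\dots\cup\HB_n$:
\begin{enumerate}
\item[(a)] an atom that is a head in several $\IDB_i$ has the same definition
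in all of them;
\item[(b)] every input atom has an owner;
\item[(c)] no environment atom is a head in any $\IDB_i$;
\item[(d)] every atom of $\HB_\A$ that occurs in a body of $\IDB_i$ belongs to
$\HB_i$.
\end{enumerate}
\end{definition}

Conditions (a)--(c) are listed by \citet{DHT}. Condition (d) makes precise
their description of $\HIN_i$ as containing all the atoms that $A_i$ has to
get from others. They use it in their Lemma A.3, where the induction
hypothesis is applied to $A_i$ and each child of an atom that $A_i$ defines.
Example~\ref{ex:access} shows that it cannot be dropped.

\subsection{Agent Communication and Sensing}

Let $D(i,j)$ be the set of atoms of $\HIN_i$ owned by $A_j$. If it is
nonempty, we call $j\leadsto i$ a \emph{channel}. A state of $\A$ is a tuple
of states of its agents, and it changes by transitions of two kinds.
\begin{itemize}
\item In an \emph{environment transition}, some environment atoms change their
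values and the sets $\EDB_i$ follow. The sets $\IN_i$ stay the same.
\item In a \emph{communication transition} on a channel $j\leadsto i$, the set
$\IN_i$ is replaced by
\[
(\IN_i\setminus D(i,j))\cup(D(i,j)\cap M_j),
\]
where $M_j$ is the current model of $A_j$. Nothing else changes.
\end{itemize}

\subsection{Semantics of Multiagent Systems}

\begin{definition}
A \emph{run} is an infinite sequence of transitions
$\triangle_0\to\triangle_1\to\cdots$ from the initial state, in which every
channel is used infinitely often and there are only finitely many environment
transitions.
\end{definition}

We write $(\EDB_{i,p},\IN_{i,p})$ and $M_{i,p}$ for the state and the model of
$A_i$ at point $p$, that is, in $\triangle_p$. By \eqref{eq:support},
$M_{i,p}\subseteq\HB_i$. Throughout, $h$ is a point after which there is no
environment transition. The \emph{stabilized environment} is
$\EDB=\bigcup_i\EDB_{i,h}$. As the agents sense a common environment,
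\begin{equation}\label{eq:env}
\EDB_{i,p}=\EDB\cap\HBE_i\qquad\text{for all } p\ge h.
\end{equation}

For a point $k$, let $k^+$ be the first later point such that every channel is
used between $\triangle_k$ and $\triangle_{k^+}$. It exists because there are
finitely many channels. This part of the run is a \emph{round}.

\subsection{Stabilization}

The \emph{superagent} senses all environment atoms and has the program
$\IDB_\A=\IDB_1\cup\dots\cup\IDB_n$. From now on, children and paths refer to
this program unless another is named.

\begin{definition}
The \emph{I/O graph} of $\A$ is the dependency graph restricted to the atoms
reachable from input atoms.\footnote{Our proofs hold whether or not paths of
length zero are counted here.} The system is \emph{IO-acyclic} if this graph
has no infinite path, \emph{IO-finite} if this graph is finite, and
\emph{bounded} if $\IDB_\A$ is.
\end{definition}

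\begin{proposition}\label{prop:acyclic}
The program $\IDB_\A$ of an IO-acyclic system is acyclic.
\end{proposition}

\begin{proof}
Let $a_0,a_1,\dots$ be an infinite path. No $a_t$ is an input atom, or the
rest of the path would lie in the I/O graph. Each $a_t$ is a head, so by (c)
none is an environment atom. If $a_t\in\head(\IDB_i)$, then $a_{t+1}$ is a
child of $a_t$ in $\IDB_i$ by (a). By (d) it lies in $\HB_i$, and hence in
$\head(\IDB_i)$. So the whole path stays in one $\IDB_i$, which is impossible
since $\IDB_i$ is acyclic.
\end{proof}

\begin{definition}
A run $\R$ is \emph{convergent} if each $a\in\HB_\A$ has a limit truth value,
which it takes in $M_{i,p}$ for all large $p$ and all $i$ with $a\in\HB_i$.
The atoms of $\HB_\A$ whose limit is true form the set
$\Conv(\R)$.\footnote{Atoms outside $\HB_\A$ are false for all agents and for
the superagent, and count as false in the limit.} A convergent run is
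\emph{strongly convergent} if each sequence $M_{i,0},M_{i,1},\dots$ is
eventually constant.

A system is \emph{weakly stabilizing} if each of its runs $\R$ is convergent
and $\Conv(\R)$ is a stable model of $\IDB_\A\cup\EDB$, for the stabilized
environment $\EDB$ of $\R$. It is \emph{stabilizing} if, in addition, each run
is strongly convergent.
\end{definition}

The main theorem of \citet{DHT} reads as follows.

\begin{theorem}\label{thm:weak}
A multiagent system (Definition~\ref{def:system}) that is IO-acyclic and
bounded is weakly stabilizing.
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{app:weak}.
\end{proof}

\begin{example}\label{ex:access}
Let $\IDB_1=\{a\leftarrow b\}$, $\IDB_2=\{b\leftarrow\}$, $\HIN_1=\emptyset$
and $\HIN_2=\{a\}$, with no environment atoms. All the hypotheses of
Theorem~\ref{thm:weak} hold except (d). The superagent derives $a$, but $A_1$
never hears of $b$ and never derives $a$.
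\end{example}

\begin{example}[Continuation of Example~\ref{ex:count}]
The counting system is IO-acyclic and bounded. Finite inputs give its agents
finite models, and finite models give finite messages, so every $M_{1,p}$ is
finite. By Theorem~\ref{thm:weak}, each $s(x)$ belongs to $M_{1,p}$ for all
large $p$. Hence no run is strongly convergent.
\end{example}

This gives the negative result that \citet{DHT} obtain from a routing
protocol.

\begin{theorem}\label{thm:negative}
Some IO-acyclic and bounded multiagent system is not stabilizing.
\end{theorem}

In the counting system, arbitrarily long paths start at input atoms. Excluding
this is enough for stabilization. The second part of the next theorem is
Theorem 3.3 of \citet{DHT}.

\begin{theorem}\label{thm:strong}
Let $\A$ be a multiagent system (Definition~\ref{def:system}) that is
IO-acyclic.
\begin{enumerate}
\item If every path starting at an input atom has fewer than $d$ edges, for
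some natural number $d$, then $\A$ is stabilizing. In each run, the models of
the agents are constant from the end of the $d$-th round after $h$.
\item If $\A$ is IO-finite, then it is stabilizing.
\end{enumerate}
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{app:strong}.
\end{proof}

The original proof of the second part begins by asserting that such a system
is bounded. This need not be so. An agent may have the infinite definition
$\{q\leftarrow e(x)\mid x\in\mathbb{N}\}$ for an atom $q$ that is neither an
input atom nor reachable from one, and the I/O graph is unaffected. Our proof
does not use boundedness.

\section{Related Works and Conclusions}\label{sec:related}

The closest work is \citet{DHT}, which contains the only earlier proof of
Theorem~\ref{thm:weak} that we know. The model is theirs, as are
Proposition~\ref{prop:acyclic} with the idea of its proof, and the insight
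that correctness passes from children to parents and from senders to
receivers. Our contribution is to reduce their induction to one step whose
waiting time depends on neither the atom nor the agent. Their three cases for
facts, sensed atoms and derived atoms become the remark that an owner has the
same clauses as the superagent. Their two cases for input atoms become a look
at the last message. The descent runs directly on the definition of
acyclicity, so the finiteness of heights, an instance of K\"onig's lemma, is
not needed.

The techniques have a longer history. \citet{Robert} showed that iterating a
finite network with an acyclic interaction graph leads to its unique fixed
point; \citet{MPR} treat a large family of update modes. Measuring progress by
periods in which every component is refreshed is standard for asynchronous
iterations \citep{Bertsekas,UD}, and our rounds are taken from there.
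\citet{Gurney} recasts this theory in ultrametric terms and sketches an
application to logic programs. His theorem gives convergence of the whole
state in finite time, which by Theorem~\ref{thm:negative} can fail under the
hypotheses of Theorem~\ref{thm:weak}. None of these convergence theorems is
used here.

\citet{DHT} expected their results to survive delays in communication. Under
the usual assumption for asynchronous iterations, this can be read off our
proof. Allow a communication transition at point $q$ to use a model $M_{j,q'}$
with $q'\le q$, and suppose that for each $k$ only finitely many transitions
have $q'<k$. Let $k^+$ be the end of a round that starts after $k$ and after
all these transitions. The last message in the proof of Lemma~\ref{lem:step}
then has $q'\ge k$, so both appendices remain valid with this meaning of $k^+$.

\appendix

\section{Proof of Theorem \ref{thm:weak}}\label{app:weak}

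Fix a run $\R$ of an IO-acyclic system. By Proposition~\ref{prop:acyclic} and
Lemma~\ref{lem:model}, $\IDB_\A\cup\EDB$ has a stable model $M$, and
$M\subseteq\HB_\A$. Say that $A_i$ is \emph{right} about $a$ at $p$ if
$M_{i,p}$ and $M$ agree on $a$. Say that $a$ is \emph{settled} at $k$ if every
$A_i$ with $a\in\HB_i$ is right about $a$ at all points $p\ge k$.

\begin{lemma}\label{lem:step}
Suppose that all children of $a$ are settled at $k\ge h$. Then
\begin{enumerate}
\item[(i)] every owner of $a$ is right about $a$ at all $p\ge k$;
\item[(ii)] $a$ is settled at $k^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $A_j$ own $a$. By (a), (c) and \eqref{eq:env}, the programs
$\IDB_j\cup\EDB_{j,p}\cup\IN_{j,p}$ and $\IDB_\A\cup\EDB$ have the same
clauses for $a$. Their models $M_{j,p}$ and $M$ agree on the children of $a$:
those in $\HB_j$ are settled, and by (d) the others lie outside $\HB_\A$ and
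are false in both. By \eqref{eq:support}, the models agree on $a$.

(ii) It remains to consider an agent $A_i$ with $a\in\HIN_i$, at a point
$p\ge k^+$. By (b) and the choice of $k^+$, some owner of $a$ sends a message
to $A_i$ between $k$ and $p$. Let the last such message be sent by $A_j$, in
the transition $\triangle_q\to\triangle_{q+1}$. These messages overwrite the
value of $a$ in $\IN_i$, and no other transition affects it. Since $q\ge k$,
\eqref{eq:support} and (i) give
\[
a\in M_{i,p}\iff a\in\IN_{i,p}\iff a\in M_{j,q}\iff a\in M.\qedhere
\]
\end{proof}

Now let the system be bounded, and suppose that some atom $a$ is never
settled. It has finitely many children. If each of them were settled at some
point, all would be settled at a common point $k\ge h$, and $a$ would be
settled at $k^+$. So $a$ has a child that is never settled. Repeating this
gives an infinite path, contrary to Proposition~\ref{prop:acyclic}. Thus every
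atom is settled at some point, which means that $\R$ is convergent and
$\Conv(\R)=M$. \qed

\section{Proof of Theorem \ref{thm:strong}}\label{app:strong}

Keep the notation of Appendix~\ref{app:weak}, and put $h_0=h$ and
$h_{r+1}=h_r^+$. By Lemma~\ref{lem:step}(ii), an atom not settled at $h_{r+1}$
has a child not settled at $h_r$.

Suppose that $a$ is not settled at $h_d$. Then a path with $d$ edges starts at
$a$, so $a$ is not an input atom. Hence every $A_i$ with $a\in\HB_i$ owns $a$,
and by Lemma~\ref{lem:step}(i) some child of $a$ is not settled at $h_d$
either. Repeating this gives an infinite path, contrary to
Proposition~\ref{prop:acyclic}. So all atoms are settled at $h_d$, that is,
\[
M_{i,p}=M\cap\HB_i\qquad\text{for all $i$ and all $p\ge h_d$.}
\]
This proves the first part.

For the second part, let the I/O graph have $N$ nodes. On a path starting at
an input atom, the atoms after the first are nodes of this graph, and they are
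distinct by IO-acyclicity. The first part therefore applies with $d=N+1$. \qed

\end{document}
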